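# Small Ball Probabilities and Information Gain of Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning rate of a Gaussian process prior can be bounded through its small ball exponent in the supremum norm, or through a log-determinant known as the information gain. For Hölder continuous priors we show that the first measure of complexity at sample size $n$ lies, up to constants, between the second at sample sizes $n$ and $Cn\log n$. Tensor product priors attain the upper end in every dimension $d\ge2$. The main tool is a new upper bound on Gaussian small ball probabilities, obtained by testing the process against a multiplicative chaos. It determines the order of the small ball exponent for products of Matérn, fractional Brownian and integrated Brownian kernels, and for $d\ge 3$ also the exact constant. In particular, the Brownian sheet $W$ on $[0,1]^d$, $d\ge3$, satisfies
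$$-\log \mathrm P\big(\|W\|_\infty\le\varepsilon\big)\sim C_d\,\varepsilon^{-2}\big(\log(1/\varepsilon)\big)^{2d-1},$$
with $C_d$ explicit and $C_3=4096/(1125\pi^4)$. This proves and sharpens the small ball conjecture for the Brownian sheet.

**Keywords:** Gaussian prior, small ball probability, information gain, Brownian sheet, Matérn kernel, multiplicative chaos, metric entropy

## 1. Introduction

We start with the two quantities to be compared, review what is known for product priors, and then describe the results.

### 1.1 Gaussian Process Regression

Let $W$ be a nonzero, centered Gaussian process (GP) on $[0,1]^d$ with continuous paths, covariance kernel $K$ and reproducing kernel Hilbert space (RKHS) $\mathbb H$. Its law $\Pi$ serves as a prior for $f$ in the model in which $Y_1,\dots,Y_n$ are independent and $Y_i\sim N(f(x_i),1)$. The performance of the posterior $\Pi_n$ at a true response function $f_0$ is measured by the risk
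$$\mathrm E_{f_0}\int\frac1n\sum_{i=1}^n\big(f(x_i)-f_0(x_i)\big)^2\,d\Pi_n(f\,|\,Y_{1:n}).\tag{1}$$

### 1.2 Quantifying Complexity

Van der Vaart and Van Zanten (2011) bound (1) by means of a concentration function. The part of this function that does not depend on $f_0$ is the *small ball exponent*
$$\phi(\varepsilon)=-\log\mathrm P\big(\|W\|_\infty\le\varepsilon\big).$$
Let $\varepsilon_n$ be the solution of $\phi(\varepsilon_n)=n\varepsilon_n^2$. Their bound is never of smaller order than $\varepsilon_n^2$, and it is of this order if $f_0\in\mathbb H$.

Seeger et al. (2008) use a log-determinant instead. Its largest value over designs is the *information gain* (Srinivas et al., 2010),
$$\gamma_n=\max_{x_1,\dots,x_n}\tfrac12\log\det(I+K_n),\qquad K_n=\big(K(x_i,x_j)\big)_{i,j\le n}.$$
Van der Vaart and Van Zanten (2011, Section 2.1) point out that the two quantities play the same role, but do not compare their sizes. We ask whether $n\varepsilon_n^2$ and $\gamma_n$ are of the same order, and how far apart they can be.

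### 1.3 Role of the Product Structure

The question is hardest for product kernels $K(x,x')=\prod_iK_i(x_i,x_i')$. Their eigenvalues are well understood, and so are their small ball probabilities in $L_2$ (Csáki, 1984; Karol' et al., 2008). In the supremum norm even the simplest case has been an open problem.

**Example 1 (Brownian sheet)** *Let $K(x,x')=\prod_i(x_i\wedge x_i')$. For $d=2$, Talagrand (1994) proved that $\phi(\varepsilon)$ is of the order $\varepsilon^{-2}\log^3(1/\varepsilon)$, matching a bound of Bass (1988). For $d\ge3$ the best bounds that we know of are*
$$\varepsilon^{-2}\big(\log(1/\varepsilon)\big)^{2d-2+\theta_d}\lesssim\phi(\varepsilon)\lesssim\varepsilon^{-2}\big(\log(1/\varepsilon)\big)^{2d-1},$$
*for a small $\theta_d>0$. The upper bound is due to Dunker et al. (1999), and the lower bound to Bilyk and Lacey (2008) and Bilyk et al. (2008). The small ball conjecture for the Brownian sheet states that the upper bound is sharp.*

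The situation is similar for fractional Brownian sheets (Belinsky and Linde, 2002) and for the uniform entropy of Sobolev classes of mixed smoothness (Temlyakov, 1995; Dũng et al., 2018): the order was known for $d=2$, but not for $d\ge3$.

### 1.4 Contributions

Firstly, we show that $\frac23\gamma_n\le n\varepsilon_n^2\le1+\gamma_{\lceil Cn\log n\rceil}$ for every Hölder continuous prior (Theorem 1).

Secondly, we give a lower bound on $\phi$ that holds for all Gaussian priors and can detect the logarithm in this inequality (Theorem 2 and Corollary 3).

Thirdly, we find the order of $\phi$ for product priors of any regularity in every dimension $d\ge2$ (Theorem 5). This proves the conjecture of Example 1, solves the corresponding entropy problem, and shows that the logarithm in Theorem 1 is needed.

Our main result, Theorem 6, goes beyond the conjecture and gives the exact asymptotics of $\phi$ for all $d\ge3$. We do not obtain the constant for $d=2$.

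The earlier improvements on the $L_2$ bound rest on deterministic inequalities for hyperbolic sums, proved with Riesz products and related constructions. Such an inequality needs a test function for *every* coefficient vector. We only need an approximate test function for a *typical* Gaussian vector, and a second moment calculation provides one. Accordingly, we do not prove the deterministic small ball inequality, or the related conjecture in discrepancy theory.

Several ingredients are borrowed. Theorem 2 is related to the functional Urysohn inequality of Klartag and Milman (2005). The test function is the multiplicative chaos of Kahane (1985), truncated in the manner of Berestycki (2017). The constant arises from an optimization of the kind found in generalized random energy models (Bolthausen and Kistler, 2006).

### 1.5 Notations and Definitions

We write $a\lesssim b$ if $a\le Cb$ for a constant that does not depend on the asymptotic parameter, $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\sim b$ if $a/b\to1$. The positive and negative parts of $u$ are $u_+$ and $u_-$. Inequalities between vectors are coordinatewise, and $\|M\|$ is the total variation norm of a signed measure. The kernel $(x,x')\mapsto f(x)g(x')$ is denoted by $f\otimes g$. We write $K\preceq K'$ if $K'-K$ is positive semi-definite, and $\phi_K$ for the small ball exponent belonging to $K$.

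Besides Dudley's entropy bound we use three standard facts.

* *Anderson's inequality* (see Bogachev, 1998). If $K\preceq K'$ and $K'$ belongs to a GP with continuous paths, then so does $K$, and $\phi_K\le\phi_{K'}$.
* *Šidák's inequality* (Šidák, 1967). Centered, jointly Gaussian variables satisfy $\mathrm P(|Z_j|\le t_j\text{ for all }j)\ge\prod_j\mathrm P(|Z_j|\le t_j)$.
* *The transportation inequality* (Talagrand, 1996). A random vector $X$ can be coupled with a standard normal vector $G$ so that $\frac12\mathrm E|X-G|^2$ is at most the Kullback-Leibler divergence of the law of $X$ from that of $G$.

## 2. General Results

The results of this section do not require a product structure. All proofs are in Section 4.

### 2.1 Comparison with the Information Gain

**Theorem 1** *For every prior, $\frac23\gamma_n\le n\varepsilon_n^2$. If, for some $\eta>0$,*
$$\mathrm E\big(W(x)-W(x')\big)^2\lesssim|x-x'|^{\eta},\tag{2}$$
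*then there is a constant $C$ such that $n\varepsilon_n^2\le1+\gamma_{\lceil Cn\log n\rceil}$ for all $n\ge2$.*

Thus working in the supremum norm costs at most a factor $\log n$ in the sample size. To decide whether this cost is incurred, we need a lower bound on $\phi$ that improves on those given by fixed designs.

### 2.2 A Lower Bound on the Small Ball Exponent

In the next theorem the design is replaced by a random signed measure.

**Theorem 2** *Let $h_1,\dots,h_D$ be orthonormal in $\mathbb H$, and let $\zeta\sim N_D(0,\Sigma)$ with $\Sigma$ nonsingular. Let $M$ be a finite signed measure on $[0,1]^d$ that depends measurably on $\zeta$. Then, for every $\varepsilon>0$,*
$$\phi(\varepsilon)\ge\frac12\log\det\Sigma+\frac D2-\frac12\sum_{k=1}^D\mathrm E\Big(\zeta_k-\int h_k\,dM\Big)^2-\varepsilon\,\mathrm E\|M\|.$$

A good measure $M$ reproduces part of $\zeta$ while having little mass. The exponential of a Gaussian field does so by concentrating where the field is large. This choice gives a criterion in terms of a kernel alone.

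**Corollary 3** *Let $e_1,\dots,e_D$ be continuous functions that are orthonormal in $L_2(\nu)$ for a probability measure $\nu$, and suppose that $s^2\sum_ke_k\otimes e_k\preceq K$ for some $s>0$. Put $R=D^{-1}\sum_ke_k\otimes e_k$. If $t>0$ satisfies*
$$\iint R\,\sinh(tR)\,d\nu\,d\nu\le\frac{3t}{2D},\tag{3}$$
*then $\phi\big(s\sqrt{tD}/6\big)\ge D/4$.*

Since $\iint R^2\,d\nu\,d\nu=1/D$, condition (3) says that the linear term of the hyperbolic sine dominates. The $L_2(\nu)$-norm of the process with kernel $s^2\sum_k e_k\otimes e_k$ is about $s\sqrt D$. The corollary therefore gains a factor of order $\sqrt t$ in the radius over the $L_2$ bound.

## 3. Results for Concrete Priors

We now apply the general bounds to product kernels. Throughout, $\alpha>0$ and $\beta=2\alpha+1$.

### 3.1 Product Priors

Call a continuous symmetric kernel on $[0,1]^2$ *negligible* if its uniform distance to the continuous kernels of rank at most $m$ tends to zero faster than every power of $m$. A covariance kernel $K_1$ on $[0,1]$ has *regularity $\alpha$ and constant $c_1>0$* if
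$$K_1(s,t)=\sum_{k\in\mathbb Z}\lambda_k\cos\big(2\pi k(s-t)\big)+\Delta(s,t),\qquad0\le\lambda_k=\lambda_{-k}\sim c_1(2\pi|k|)^{-\beta},$$
with $\Delta$ negligible. This requires neither periodicity nor stationarity.

**Lemma 4** *The following kernels have regularity $\alpha$:*

* *the Matérn kernel $\int e^{i\omega(s-t)}(1+\omega^2)^{-\alpha-1/2}\,d\omega$, with constant $2\pi$;*
* *the kernel of fractional Brownian motion with Hurst index $\alpha\in(0,1)$, with constant $\Gamma(2\alpha+1)\sin(\pi\alpha)$;*
* *the kernel of $m$ times integrated Brownian motion, where $m\ge0$ and $\alpha=m+1/2$, with constant $1$.*

A *product prior of regularity $\alpha$* has kernel $\prod_{i=1}^dK_i(x_i,x_i')$, where each $K_i$ has regularity $\alpha$ and some constant $c_i$. We put
$$c=c_1\cdots c_d,\qquad b_d=d-1+\frac d{2\alpha}.$$

**Theorem 5** *For $d\ge2$, every product prior of regularity $\alpha$ satisfies $\phi(\varepsilon)\asymp\varepsilon^{-1/\alpha}(\log(1/\varepsilon))^{b_d}$ as $\varepsilon\to0$.*

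To state the exact asymptotics, let $d\ge3$ and let $r$ be uniformly distributed on the simplex $\{r\ge0:\sum_ir_i=1\}$ in $\mathbb R^d$. Its largest coordinate $r^*$ has distribution function
$$V(t)=\sum_{j=0}^d(-1)^j\binom dj(1-jt)_+^{d-1},\qquad t>0.$$
Let $t^*$ be the maximizer of $V(t)/(dt-1)$ over $(1/d,1]$, and define
$$q(r)=\frac d{V'(r^*\vee t^*)},\qquad\mu=\mathrm E\,q(r)^{1/(2\alpha+2)},\qquad\Theta=\mu^{2\alpha+2},\tag{4}$$
$$B=\frac1{\pi^{d-1}(d-1)!\,\beta\sin(\pi/\beta)}.$$

**Theorem 6** *For $d\ge3$, every product prior of regularity $\alpha$ satisfies, as $\varepsilon\to0$,*
$$\phi(\varepsilon)\sim\alpha B\,(2cB\Theta)^{1/(2\alpha)}\;\varepsilon^{-1/\alpha}\Big(\frac1\alpha\log\frac1\varepsilon\Big)^{b_d}.$$

The constant has the following interpretation. The relevant frequencies $k\in\mathbb Z^d$ have $\prod_i|k_i|$ of the order of a cut-off $N$, and the point $r$ with $|k_i|\approx N^{r_i}$ describes their shape. The frequencies of shape $r\le a$ resolve about $N^{\sum a_i}$ points of the cube. Suppressing $N$ large values of the process costs little compared with $\phi$, so that these frequencies have an effective entropy of $(\sum_ia_i-1)\log N$. The function $q$ distributes the available entropy over the shapes.

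### 3.2 The Brownian Sheet

For $d=3$ we have $V(t)=(3t-1)^2$ on $[1/3,1/2]$ and $V(t)=1-3(1-t)^2$ on $[1/2,1]$. Hence $t^*=2/3$ and $q(r)=\frac32\vee\frac1{2(1-r^*)}$, and integration gives
$$\Theta=\frac32\Big(\frac{12\alpha+10}{12\alpha+9}\Big)^{2\alpha+2}.$$
The Brownian sheet corresponds to $\alpha=1/2$ and $c=1$.

**Corollary 7** *For the Brownian sheet in dimension $d\ge3$,*
$$\lim_{\varepsilon\to0}\frac{\varepsilon^2\phi(\varepsilon)}{(\log(1/\varepsilon))^{2d-1}}=\frac{2^{2d-3}\big(\mathrm E\,q(r)^{1/3}\big)^3}{\pi^{2d-2}\,((d-1)!)^2}.$$
*For $d=3$ the limit is $4096/(1125\pi^4)$.*

The limit is the same if some of the factors are Brownian bridges, because kernels of finite rank are negligible.

### 3.3 Information Rates and Entropy

**Corollary 8** *For $d\ge2$ and a product prior of regularity $\alpha$ that satisfies (2),*
$$\gamma_n\asymp n^{1/\beta}(\log n)^{d-1},\qquad n\varepsilon_n^2\asymp\gamma_{\lceil n\log n\rceil}\asymp\gamma_n(\log n)^{1/\beta}.$$
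*For $f_0\in\mathbb H$ and any design, the risk (1) is at most $(\|f_0\|_{\mathbb H}^2+4\gamma_n)/n$.*

Products of the kernels in Lemma 4 satisfy (2). For these priors and $f_0\in\mathbb H$, the bound from the supremum norm concentration function exceeds the risk by a factor of order at least $(\log n)^{1/(2\alpha+1)}$. No better estimate of the small ball probability can remove this factor.

Let $N(\varepsilon,\mathbb H_1)$ be the covering number of the unit ball of $\mathbb H$ in the supremum norm. By Kuelbs and Li (1993) and Li and Linde (1999), for $a>0$,
$$\phi(\varepsilon)\asymp\varepsilon^{-a}\Big(\log\frac1\varepsilon\Big)^b\iff\log N(\varepsilon,\mathbb H_1)\asymp\varepsilon^{-2a/(2+a)}\Big(\log\frac1\varepsilon\Big)^{2b/(2+a)}.$$
Combining this with Theorem 5 for the process (5) below, with $\beta=2s$, gives the following.

**Corollary 9** *For $d\ge2$ and $s>1/2$, the class of periodic functions on $[0,1]^d$ with $\sum_k|\hat f(k)|^2\prod_i(|k_i|\vee1)^{2s}\le1$ has metric entropy of the order*
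$$\varepsilon^{-1/s}\big(\log(1/\varepsilon)\big)^{d-1+1/(2s)}$$
*in the supremum norm.*

## 4. Proofs

Sections 4.1 to 4.3 lead to Theorem 5, and Section 4.4 contains the proof of Theorem 6.

### 4.1 Proofs for Section 2

**Proof [Proof of Theorem 1]** For any design,
$$\det(I+K_n)^{-1/2}=\mathrm E\,e^{-\frac12\sum_iW(x_i)^2}\ge e^{-n\varepsilon_n^2/2-\phi(\varepsilon_n)}.$$
This is the first assertion.

For the second, choose $x_1,\dots,x_m$ successively at points of maximal posterior variance, as in Srinivas et al. (2010). Let $s_i^2$ be the maximal posterior variance after $i$ observations. This sequence is nonincreasing, and $\det(I+K_m)=\prod_{i=0}^{m-1}(1+s_i^2)$. Hence $s_m^2\lesssim\gamma_m/m$.

Let $Q$ be the posterior when all $m$ responses are zero. It is centered Gaussian, its kernel is $\preceq K$, and $dQ/d\Pi\le e^{\gamma_m}$. By (2) and Dudley's bound,
$$\int\|f\|_\infty\,dQ(f)\lesssim\int_0^{2s_m}\sqrt{\log(e+1/u)}\,du\lesssim\sqrt{\frac{(1+\gamma_m)\log m}m}.$$
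Take $m=\lceil Cn\log n\rceil$ and $\varepsilon^2=(1+\gamma_m)/n$. For large $C$ the left side is at most $\varepsilon/2$, so that $Q(\|f\|_\infty\le\varepsilon)\ge1/2$. Then $\phi(\varepsilon)\le\gamma_m+\log2\le n\varepsilon^2$, whence $\varepsilon_n\le\varepsilon$. ■

**Proof [Proof of Theorem 2]** Since $\sum_kh_k\otimes h_k\preceq K$, Anderson's inequality allows us to assume that $K=\sum_kh_k\otimes h_k$. Let $\xi$ have the standard normal law on $\mathbb R^D$ conditioned on $\|\sum_k\xi_kh_k\|_\infty\le\varepsilon$. The Kullback-Leibler divergence of the law of $\Sigma^{1/2}\xi$ from the standard normal law is
$$\phi(\varepsilon)-\tfrac12\log\det\Sigma+\tfrac12\mathrm E|\Sigma^{1/2}\xi|^2-\tfrac12\mathrm E|\xi|^2.$$
For a suitable coupling with a standard normal $G$ this is at least $\frac12\mathrm E|\Sigma^{1/2}\xi-G|^2$. We expand the square and realize $\zeta$ as $\Sigma^{1/2}G$, to obtain
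$$\phi(\varepsilon)\ge\tfrac12\log\det\Sigma+\tfrac D2-\mathrm E\big(\langle\xi,\zeta\rangle-\tfrac12|\xi|^2\big).$$
Let $v_k=\int h_k\,dM$. Then $\langle\xi,v\rangle=\int\sum_k\xi_kh_k\,dM\le\varepsilon\|M\|$, while $\langle\xi,\zeta-v\rangle-\frac12|\xi|^2\le\frac12|\zeta-v|^2$. Adding these two inequalities finishes the proof. ■

**Proof [Proof of Corollary 3]** We may assume that $K=s^2\sum_ke_k\otimes e_k$, so that the functions $h_k=se_k$ are orthonormal in $\mathbb H$. For $G$ standard normal put
$$\zeta=2G,\qquad Z=\sqrt{t/D}\,\sum_kG_ke_k,\qquad g(x)=e^{-tR(x,x)/2}\sinh Z(x).$$
Then $\mathrm E|g(x)|\le1$. The field $g-Z$ is uncorrelated with $G$ and has covariance $\sinh(tR)-tR$. By (3),
$$\sum_k\mathrm E\Big(\int(g-Z)e_k\,d\nu\Big)^2=D\iint R\,\big(\sinh(tR)-tR\big)\,d\nu\,d\nu\le\frac t2.$$
Take $dM=\frac3{2s}\sqrt{D/t}\;g\,d\nu$. Then
$$\zeta_k-\int h_k\,dM=\tfrac12G_k-\tfrac32\sqrt{D/t}\int(g-Z)e_k\,d\nu,$$
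and the second moments of these variables sum to at most $D/4+9D/8$. For $\varepsilon=s\sqrt{tD}/6$ we have $\varepsilon\mathrm E\|M\|\le D/4$. Theorem 2 gives $\phi(\varepsilon)\ge D(\log2+\frac12-\frac{11}{16}-\frac14)\ge D/4$. ■

### 4.2 Hyperbolic Sums

For $k\in\mathbb Z^d$ put $\langle k\rangle=\prod_i(|k_i|\vee1)$ and $e_k(x)=\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x)$. These functions are orthonormal in $L_2[0,1]^d$. If $F(k)=F(-k)$, then
$$\sum_kF(k)e_k(x)e_k(x')=\sum_kF(k)\cos\big(2\pi k\cdot(x-x')\big).$$
We shall reduce both theorems to the stationary periodic process
$$W^0=\sum_{k\in\mathbb Z^d}\langle k\rangle^{-\beta/2}\xi_ke_k,\tag{5}$$
where the $\xi_k$ are independent standard normal variables. This is a product prior with $c_i=(2\pi)^\beta$, and it satisfies (2). We denote its kernel by $K^0_d$ and its small ball exponent by $\phi^0_d$.

Let $N\to\infty$ be a real parameter and $L=\log N$. Put $u_k=\langle k\rangle/N$, and let $r_k$ be the vector with coordinates $L^{-1}\log(|k_i|\vee1)$. We use the integrals
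$$I_\beta=\int_0^\infty\frac{du}{1+u^\beta}=\frac\pi{\beta\sin(\pi/\beta)},\qquad\int_0^\infty\log(1+u^{-\beta})\,du=\beta I_\beta,$$
and the normalization $D_N=2^dI_\beta NL^{d-1}/(d-1)!$. Induction on $d$ shows that
$$\#\{k:\langle k\rangle\le T\}\lesssim T\log^{d-1}(e+T),\qquad T>0.\tag{6}$$
In the rest of this subsection $d\ge2$, and $r$ is uniform on the simplex.

**Lemma 10** *Suppose that $|F(u,\cdot)|\lesssim\log(1+u^{-\beta})$, and that $F$ is continuous almost everywhere for the product of Lebesgue measure and the law of $r$. Then*
$$\frac1{D_N}\sum_kF(u_k,r_k)\to\frac1{I_\beta}\int_0^\infty\mathrm EF(u,r)\,du.$$
*The terms in which some $k_i$ vanishes may be omitted.*

**Proof** By (6) and because $\beta>1$, the terms with $u_k$ outside a large compact subset of $(0,\infty)$ contribute arbitrarily little. Of the remaining $k$, only $O(NL^{d-2}\log L)$ have $\min_i|k_i|\le L$.

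For the others, $\log|k_i|$ varies by $O(1/L)$ over the unit cube around $k$. Counting measure may therefore be replaced by Lebesgue measure on the $2^d$ orthants without changing the weak limit. Put $v_i=\log|k_i|$ and use the coordinates $u=e^{\sum v_i}/N$ and $v/\sum_iv_i$. Lebesgue measure on an orthant becomes the product of $N(L+\log u)^{d-1}\,du/(d-1)!$ and the law of $r$. Finally, $r_k=v/\sum_iv_i+O(1/L)$. ■

For $j\in\{0,1,\dots\}^d$ define the block
$$\Lambda_j=\{k:e^{j_i}\le|k_i|<e^{j_i+1}\text{ for all }i\}.$$
For a fixed $A\ge1$ let $J=\{j:|\sum_ij_i-L|\le A\}$ and $\Lambda=\bigcup_{j\in J}\Lambda_j$. Then $\#\Lambda\asymp D_N$, and $\langle k\rangle\asymp N$ on $\Lambda$.

Identify the torus with $[-\frac12,\frac12]^d$ and define the functions
$$a_i(x)=\log\frac1{2|x_i|},\qquad U=\sum_ia_i-L,\qquad s_j=e^{-\sum_i(j_i-a_i)_+},\qquad S=\sum_{j\in J}s_j.$$

**Lemma 11** *The following bounds hold, with constants that depend only on $d$ and $A$.*

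(i) *If $j\in J$, and $f$ and its partial derivatives of order at most one in each variable are bounded by $1$ on $j+[0,1]^d$, then*
$$\Big|\sum_{k\in\Lambda_j}f(\log|k_1|,\dots,\log|k_d|)\cos(2\pi k\cdot x)\Big|\lesssim Ns_j(x).$$

(ii) $S\lesssim(1+|U|)^{d-1}e^{-U_-}\lesssim(1+U_+)^{d-1}$.

(iii) $\sum_{j\in J:\,j\not\le a(x)}s_j(x)\lesssim L^{d-2}$.

(iv) *For every function $F\ge0$,*
$$\int NS\,F(U)\,dx\lesssim L^{d-1}\int_{-L}^\infty(1+|u|)^{2d-2}e^{-u_+}F(u)\,du.$$

**Proof** (i) Work in one orthant. The sum of $e^{2\pi ik\cdot x}$ over a box inside $\Lambda_j$ is a product of geometric sums, so it is bounded by $\prod_i\min(e^{j_i+1},e^{a_i})\lesssim Ns_j$. By the fundamental theorem of calculus in each variable, $f$ is a signed mixture of indicators of boxes, of total mass at most $2^d$.

(ii) We have $2\sum_i(j_i-a_i)_+=|j-a|_1-U+O(1)$ and $|j-a|_1\ge|U|-A$. The number of $j\in J$ with $|j-a|_1\le m$ is $O((1+m)^{d-1})$. Hence
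$$S\lesssim e^{U/2}\sum_{m\ge(|U|-A)_+}(1+m)^{d-1}e^{-m/2}\lesssim(1+|U|)^{d-1}e^{-U_-}.$$

(iii) If $j\not\le a$, then $j_i>a_i$ and $s_j\le e^{-(j_i-a_i)}$ for some $i$. There are $O(L^{d-2})$ elements of $J$ with a given value of $j_i$.

(iv) Under Lebesgue measure the $a_i$ are independent standard exponential variables. Thus $U$ has density $N^{-1}e^{-u}(L+u)^{d-1}/(d-1)!$ on $(-L,\infty)$. Now apply (ii). ■

### 4.3 Proof of Theorem 5

By rescaling we assume from now on that $c_i=(2\pi)^\beta$ for every $i$. Write
$$\Phi_d(\varepsilon)=\varepsilon^{-1/\alpha}\big(\log(e+1/\varepsilon)\big)^{b_d}.$$

**Lemma 12** *For every $\eta>0$ there is a kernel $P=\sum_mg_m\otimes g_m$, with $g_m$ continuous and $\sum_m\|g_m\|_\infty^p<\infty$ for all $p>0$, such that for every $i$*
$$K_i\preceq(1+\eta)K^0_1+P,\qquad K^0_1\preceq(1+\eta)K_i+P.$$

**Proof** Let $\Delta$ be negligible. Telescoping its approximations of rank $2^l$ writes $\Delta$ as a sum of kernels of rank $O(2^l)$, whose uniform norms $\delta_l$ decrease faster than every power of $2^{-l}$. By Auerbach's lemma the $l$th kernel is a sum of $O(2^l)$ terms $f\otimes g$ with $\|f\|_\infty,\|g\|_\infty\le\delta_l^{1/2}$.

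Since $\Delta$ is symmetric and $\pm(f\otimes g+g\otimes f)\preceq f\otimes f+g\otimes g$, both $\Delta$ and $-\Delta$ are dominated by a kernel of the required form. It remains to add a multiple of $e_k\otimes e_k$ for the finitely many $k$ at which $\lambda_k\langle k\rangle^\beta$ is not between $(1+\eta)^{-1}$ and $1+\eta$. ■

**Lemma 13** *For $d\ge1$, every product prior of regularity $\alpha$ has $\gamma_n\lesssim n^{1/\beta}(\log n)^{d-1}$. Moreover, $\phi^0_d(\varepsilon)\lesssim\Phi_d(\varepsilon)$ for all $\varepsilon>0$.*

**Proof** By Lemma 12, $K\preceq\sum_{k\in\mathbb N^d}f_k\otimes f_k$ for functions with $\|f_k\|_\infty^2\lesssim\langle k\rangle^{-\beta}$. The identity $\det(I+FF^T)=\det(I+F^TF)$ and Hadamard's inequality give
$$2\gamma_n\le\sum_k\log\big(1+n\|f_k\|_\infty^2\big).$$
The first assertion now follows from (6).

For $W^0$, Theorem 1 then gives $\varepsilon_n\le\delta_n$, where $n\delta_n^2=Cn^{1/\beta}(\log n)^{d-1+1/\beta}$. Hence $\phi^0_d(\delta_n)\le n\delta_n^2\asymp\Phi_d(\delta_n)$. Since $\delta_{n+1}\sim\delta_n$, this proves the second assertion for small $\varepsilon$. For large $\varepsilon$ it holds because $\|W^0\|_\infty$ has moments of all orders. ■

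**Lemma 14** *For $d\ge2$ and $\eta\in(0,1)$, as $\varepsilon\to0$,*
$$\phi^0_d\big((1+\eta)\varepsilon\big)-o\big(\Phi_d(\varepsilon)\big)\le\phi_K(\varepsilon)\le\phi^0_d\big((1-\eta)\varepsilon\big)+o\big(\Phi_d(\varepsilon)\big).$$

**Proof** Apply Lemma 12 with a small $\eta'$ and expand the tensor products. This gives
$$K\preceq(1+\eta')^dK^0_d+K',\qquad K^0_d\preceq(1+\eta')^dK+K'.$$
Here $K'$ is a multiple of the sum of all products of $d$ factors $K^0_1$ or $P$ that contain at least one factor $P$. The small ball exponent of a sum of independent processes at radius $\varepsilon_1+\varepsilon_2$ is at most the sum of their exponents at $\varepsilon_1$ and $\varepsilon_2$. So it suffices to prove that $\phi_{K'}=o(\Phi_d)$.

A process with kernel $K'$ can be written as $\sum_m\tilde g_mW_m$, where $\sum_m\|\tilde g_m\|_\infty^p<\infty$ for all $p>0$. The $W_m$ are independent, and each is either a standard normal variable or a process (5) in at most $d-1$ of the variables. By Lemma 13 their exponents are bounded by a common multiple of $\Phi_{d-1}$.

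For a small constant $c'$, the events $\|W_m\|_\infty\le c'\varepsilon\|\tilde g_m\|_\infty^{-1/2}$ together imply that the sum has norm at most $\varepsilon$. Therefore
$$\phi_{K'}(\varepsilon)\lesssim\Phi_{d-1}(\varepsilon)\sum_m\|\tilde g_m\|_\infty^{1/(2\alpha)}=o\big(\Phi_d(\varepsilon)\big).\qquad■$$

**Proof [Proof of Theorem 5]** By Lemmas 13 and 14 it remains to show that $\phi^0_d\gtrsim\Phi_d$ near zero. We apply Corollary 3 to the functions $e_k$, $k\in\Lambda$, with $\nu$ Lebesgue measure. Thus $D\asymp NL^{d-1}$ and $s^2\asymp N^{-\beta}$. We take $t=\theta L$, for a small constant $\theta$.

The kernel $R$ depends only on the difference of its arguments. It satisfies $|R|\le1$ and, by Lemma 11(i), $|R|\lesssim L^{1-d}S$. Since $\min(1,z^{d-1})\le z$, Lemma 11(ii) gives $L|R|\lesssim1+U_+$. So $t|R|\le(1+U_+)/2$ if $\theta$ is small. By Lemma 11(ii) and (iv),
$$\int R\big(\sinh(tR)-tR\big)\,dx\le t^3\int R^4e^{t|R|}\,dx\lesssim t^3L^{4-4d}\,\frac{L^{d-1}}N\asymp\theta^2L^{4-2d}\,\frac tD.$$
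As $d\ge2$, condition (3) holds for small $\theta$. The corollary gives $\phi^0_d(c'N^{-\alpha}L^{d/2})\gtrsim NL^{d-1}$ for some $c'>0$. Solving $\varepsilon=c'N^{-\alpha}L^{d/2}$ for $N$ gives the required bound. ■

### 4.4 Proof of Theorem 6

Let $d\ge3$. We first derive the properties of the function $q$ in (4).

**Lemma 15** *We have $1/d<t^*<1$ and $V'(t^*)=dV(t^*)/(dt^*-1)$, and $V'$ is strictly decreasing on $[t^*,1]$. For every $a\in[0,\infty)^d$,*
$$\mathrm E\,q(r)1_{r\le a}\le\Big(\sum_ia_i-1\Big)_+.\tag{7}$$

**Proof** The density $V'$ is continuous and vanishes at $1/d$ and at $1$. Hence $t^*$ is an interior point, and the stated identity is the first order condition.

The density $V'$ is also log-concave, because it is a marginal of the uniform law on the convex part of the simplex where $r_1=r^*$. The identity says that $V'(t^*)$ is the average of $V'$ over $[1/d,t^*]$, so $V'$ exceeds $V'(t^*)$ somewhere in this interval. By log-concavity it is strictly decreasing on $[t^*,1]$. This also shows that $t^*$ is unique.

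In (7) we may assume that $\sum_ia_i>1$. On the event $r_i=r^*$ the variable $r^*$ has sub-density $V'/d$. So for $t\ge t^*$,
$$\mathrm E\,q(r)1_{r\le a}\le\mathrm E\,q(r)1_{r\le a\wedge t}+\sum_i(a_i-t)_+.$$
If $\sum_i(a_i\wedge t^*)\le1$, choose $t\ge t^*$ with $\sum_i(a_i\wedge t)=1$. Then the first term vanishes and the second is $\sum_ia_i-1$.

Otherwise take $t=t^*$, and let $\bar a$ be the mean of the numbers $a_i\wedge t^*$. The function $a\mapsto\mathrm P(r\le a)$ is symmetric and log-concave, so $\mathrm P(r\le a\wedge t^*)\le V(\bar a)$. The first term is then at most $V(\bar a)(dt^*-1)/V(t^*)\le d\bar a-1$, and (7) follows. ■

We shall prove matching bounds at the radius
$$\rho_N=\mu\big(2LD_NN^{-\beta}\big)^{1/2}.$$

**Proposition 16** *For every $\eta>0$ and all large $N$, $\phi^0_d((1+\eta)\rho_N)\le(1+\eta)\alpha\mu D_N$.*

**Proof** *Step 1: a change of variances.* Choose $t^*=t_0<\dots<t_{m-1}<1<t_m$. Put $H_l=dt_l-1$ and $H_{-1}=0$. Let $p_0=V(t_0)$ and $p_l=V(t_l)-V(t_{l-1})$ for $l\ge1$, and define $y_l$ by
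$$p_ly_l^{\beta+1}=H_l-H_{l-1}.$$
By Lemma 15 the $y_l$ are nondecreasing. By the mean value theorem and convergence of Riemann sums, $\mu':=\sum_lp_ly_l$ tends to $\mu$ as the mesh of the partition tends to zero.

Let $S_0=\{k:|k|_\infty\le N^{t_0}\}$ and $S_l=\{k:N^{t_{l-1}}<|k|_\infty\le N^{t_l}\}$ for $1\le l\le m$. Let $W_l$ be the part of the sum (5) over $S_l$. For $k\in S_l$ put $z_k=(y_l/u_k)^\beta$, and let $Q$ be the law under which these finitely many $\xi_k$ are independent and $N(0,1/(1+z_k))$. With $\sigma^2=D_NN^{-\beta}$, Lemma 10 gives
$$\operatorname{var}_QW_l(x)\sim\sigma^2p_ly_l^{1-\beta},\qquad\sum_k\frac{z_k}{1+z_k}\sim\mu'D_N,\qquad\sum_k\log(1+z_k)\sim\beta\mu'D_N.\tag{8}$$

*Step 2: a small ball under $Q$.* The process $T_l=\sum_{i\le l}y_i^\beta W_i$ is stationary under $Q$, with variance $v_l\sim\sigma^2H_l$. It is a trigonometric polynomial of degree at most $N^{t_l}$ in each variable. Fix $\delta\in(0,1)$. By Bernstein's inequality, $\|T_l\|_\infty$ is at most $1+\delta$ times the maximum of $|T_l|$ over a grid of $O(N^{dt_l})$ points.

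Let $\mathcal B$ be the event that $|T_l|\le(2H_lLv_l)^{1/2}$ on this grid, for every $l$. Each constraint at level $l$ fails with $Q$-probability at most $N^{-H_l}=N^{1-dt_l}$. Šidák's inequality therefore gives $Q(\mathcal B)\ge e^{-O(N)}$.

Set $y_{m+1}^{-\beta}=0$. Then $\sum_lW_l=\sum_l(y_l^{-\beta}-y_{l+1}^{-\beta})T_l$, with nonnegative coefficients. On $\mathcal B$, summation by parts gives
$$\Big\|\sum_lW_l\Big\|_\infty\le(1+\delta+o(1))\,\sigma\sqrt{2L}\,\sum_ly_l^{-\beta}(H_l-H_{l-1})=(1+\delta+o(1))\frac{\mu'}\mu\rho_N.$$

*Step 3: return to the prior.* We have
$$\log\frac{d\mathrm P}{dQ}=\frac12\sum_kz_k\xi_k^2-\frac12\sum_k\log(1+z_k).$$
Under $Q$ the sum $\sum_kz_k\xi_k^2$ is a combination of independent $\chi^2_1$-variables with weights $z_k/(1+z_k)\le1$. By Chernoff's bound it falls below $1-\delta$ times its mean with probability at most $\exp(-\frac14\delta^2\sum_kz_k/(1+z_k))$. This is $o(Q(\mathcal B))$, because $N=o(D_N)$. By (8),
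$$-\log\mathrm P(\mathcal B)\le\tfrac12(\beta-1+\delta+o(1))\mu'D_N=(\alpha+\delta/2+o(1))\mu'D_N.$$

It remains to treat the frequencies with $|k|_\infty>N^{t_m}$, whose coefficients are independent of $\mathcal B$. The part of (5) with $|k|_\infty\asymp2^i$ has variance $O(2^{-2\alpha i})$. By the grid argument its expected supremum norm is $O(2^{-\alpha i}\sqrt i)$. These bounds sum to $O(N^{-\alpha t_m}\sqrt L)=o(\rho_N)$, as $t_m>1$. We finish by taking $\delta$ and the mesh small. ■

**Proposition 17** *We have $\liminf_{N\to\infty}\phi^0_d(\rho_N)/D_N\ge\alpha\mu$.*

**Proof** *Step 1: a Gaussian field.* Fix $\kappa\in(0,1)$ and a smooth function $\chi:(0,\infty)\to[0,1]$ with compact support. Fix a smooth function $y$ on $\mathbb R^d$ that is bounded away from zero and infinity, has bounded derivatives, and satisfies
$$y^{\beta+1}\le(1-\kappa)q\quad\text{on the simplex}.$$
Choose $A$ so large that $\Lambda$ contains every $k$ without zero coordinates for which $\chi(u_k)\ne0$. For $k\in\Lambda$ define
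$$z_k=\chi(u_k)\Big(\frac{y(r_k)}{u_k}\Big)^\beta,\qquad w_k=\Big(\frac{2L}{D_N}\Big)^{1/2}\frac{u_k^{\beta/2}z_k}{\sqrt{1+z_k}}.$$
For independent standard normal $G_k$ and $a\in[0,\infty)^d$, let
$$Z=\sum_{k\in\Lambda}w_kG_ke_k,\qquad Z_a=\sum_{j\in J:\,j\le a}\;\sum_{k\in\Lambda_j}w_kG_ke_k.$$
These fields are jointly stationary, and only $O(L^d)$ of them are distinct. Denote their covariance functions by $R$ and $R_a$. Then $R_a(0)\le R(0)=O(L)$.

The quantity $D_Nw_k^2/L$ is a smooth function of the variables $\log|k_i|$, with derivatives bounded uniformly in $N$. So Lemma 11(i) and (iii) give, uniformly in $a$ and $x$,
$$|R(x)|+|R_a(x)|\lesssim L^{2-d}S(x),\qquad|R(x)-R_{a(x)}(x)|\lesssim1.\tag{9}$$

By Lemma 10 the measures $\sum_k(w_k^2/2L)\delta_{r_k}$ converge weakly. The function $z\mapsto z^2/(1+z)$ is increasing, and for $z=(y/u)^\beta$ we have $\int_0^\infty u^\beta z^2(1+z)^{-1}du=I_\beta y^{\beta+1}$. Hence the limit has density at most $y^{\beta+1}$ relative to the law of $r$. Its distribution function is continuous, so the distribution functions converge uniformly. Every $k$ that occurs in $Z_a$ has $r_k\le(a+1)/L$. Thus (7) gives, uniformly in $a$,
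$$\tfrac12R_a(0)\le(1-\kappa)\Big(\sum_ia_i-L\Big)_++o(L).\tag{10}$$

*Step 2: a truncated chaos.* By (9) and Lemma 11(ii), $|R|$ and $|R_a|$ are bounded by a multiple of $((1+U_+)/L)^{d-2}(1+U_+)$. Since $d\ge3$, we can fix $\eta>0$ so small that, for large $N$,
$$|R(x)|\vee|R_a(x)|\le\frac\kappa8\big(1+U_+(x)\big)\le\frac{\kappa\eta L}4\qquad\text{if }U(x)\le\eta L.\tag{11}$$
Define
$$\mathcal A_x=\Big\{Z_a(x)\le R_a(0)+\frac{\kappa\eta L}2\text{ for all }a\Big\},\qquad g(x)=e^{Z(x)-R(0)/2}\,1_{\mathcal A_x}.$$
The field $g$ is stationary and nonnegative, with $\mathrm Eg(x)\le1$. We claim that on the frequencies in $\Lambda$ it is close to its linear part:
$$\sum_{k\in\Lambda}\mathrm E\Big(\int ge_k\,dx-w_kG_k\Big)^2=O(1).\tag{12}$$

*Step 3: proof of (12).* Let $C(x)=\mathrm E\big[(g-1-Z)(0)\,(g-1-Z)(x)\big]$. Because $0\notin\Lambda$, the left side of (12) equals
$$\int C(x)\sum_{k\in\Lambda}\cos(2\pi k\cdot x)\,dx.$$
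By Lemma 11(i) this is bounded by a multiple of $\int NS\,|C|\,dx$. Below, $c'$ denotes positive constants.

Weighting the underlying probability by $e^{Z(0)-R(0)/2}$ shifts the means of $Z_a(x)$ and $Z(x)$ to $R_a(x)$ and $R(x)$, and leaves the covariances unchanged. The variances are $O(L)$, so under the weighted law $\mathcal A_0^c$ has probability $O(e^{-c'L})$, by a union bound. Hence $\mathrm Eg(0)=1+O(e^{-c'L})$ and, by the Cauchy-Schwarz inequality, $\mathrm Eg(0)Z(x)=R(x)+O(e^{-c'L})$. It follows that, uniformly in $x$,
$$C(x)=\mathrm Eg(0)g(x)-1-R(x)+O(e^{-c'L}).$$

Suppose first that $U(x)\le\eta L$. Weighting by the probability density $e^{Z(0)+Z(x)-R(0)-R(x)}$ gives both $Z_a(0)$ and $Z_a(x)$ the mean $R_a(0)+R_a(x)$. By (11) this mean is at least $\kappa\eta L/4$ below the threshold in $\mathcal A_0$ and $\mathcal A_x$. Therefore $\mathrm Eg(0)g(x)=e^{R(x)}(1+O(e^{-c'L}))$. With $|e^R-1-R|\le R^2e^{|R|}$, (9) and (11), we find
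$$|C|\lesssim e^{U_+/2}\big(L^{4-2d}S^2+e^{-c'L}\big).$$
By Lemma 11(ii) and (iv), this region contributes $O(L^{3-d})+o(1)$ to $\int NS|C|\,dx$.

Suppose next that $U(x)>\eta L$, and take $a=a(x)$. On $\mathcal A_0$ the factor $e^{Z_a(0)-R_a(0)/2}$ of $g(0)$ is at most $e^{R_a(0)/2+\kappa\eta L/2}$. We insert this bound, drop the indicators, and use the independence of $Z_a$ and $Z-Z_a$. This gives
$$\mathrm Eg(0)g(x)\le\exp\big(\tfrac12R_a(0)+\tfrac12\kappa\eta L+R(x)-R_a(x)\big).$$
By (9) and (10) the exponent is at most $(1-\kappa/2)U+o(L)$. Since $|R|=O(L)$, we get $|C|\lesssim e^{(1-\kappa/4)U}$ for large $N$. By Lemma 11(iv) this region contributes $o(1)$. This proves (12).

*Step 4: application of Theorem 2.* For $k\in\Lambda$ take
$$h_k=\langle k\rangle^{-\beta/2}e_k,\qquad\zeta_k=\sqrt{1+z_k}\,G_k,\qquad dM=\tau g\,dx,\qquad\tau^2=\frac{D_NN^\beta}{2L}.$$
Then $\rho_N\mathrm E\|M\|\le\rho_N\tau=\mu D_N$. Moreover $\tau\langle k\rangle^{-\beta/2}w_k=z_k/\sqrt{1+z_k}$, so that
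$$\zeta_k-\int h_k\,dM=\frac{G_k}{\sqrt{1+z_k}}-\tau\langle k\rangle^{-\beta/2}\Big(\int ge_k\,dx-w_kG_k\Big).$$
On $\Lambda$ we have $\tau^2\langle k\rangle^{-\beta}\asymp D_N/L$. By (12), the Cauchy-Schwarz inequality and $\#\Lambda\asymp D_N$, the second moments of these variables sum to $\sum_k(1+z_k)^{-1}+O(D_N/\sqrt L)$. Theorem 2 yields
$$\phi^0_d(\rho_N)\ge\frac12\sum_{k\in\Lambda}\Big(\log(1+z_k)+\frac{z_k}{1+z_k}\Big)-\mu D_N-o(D_N).$$
We divide by $D_N$, apply Lemma 10, and then let $\chi$ increase to $1$. The result is
$$\liminf_{N\to\infty}\frac{\phi^0_d(\rho_N)}{D_N}\ge\frac{\beta+1}2\,\mathrm Ey(r)-\mu.$$
The function $q$ is bounded away from zero, and $q\wedge T$ is continuous on the simplex for every $T$. Hence $\kappa$ and $y$ can be chosen so that $\mathrm Ey(r)$ is arbitrarily close to $\mathrm Eq(r)^{1/(\beta+1)}=\mu$. Since $(\beta+1)/2=\alpha+1$, the proposition follows. ■

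**Proof [Proof of Theorem 6]** We have $D_N=B'NL^{d-1}$ for $B'=(2\pi)^dB$. Thus $\rho_N^2=2\mu^2B'L^dN^{-2\alpha}$ and $L\sim\alpha^{-1}\log(1/\rho_N)$. Eliminating $N$ gives
$$\alpha\mu D_N\sim\alpha B'(2B'\Theta)^{1/(2\alpha)}\rho_N^{-1/\alpha}\Big(\frac1\alpha\log\frac1{\rho_N}\Big)^{b_d}.$$
The right side is regularly varying in $\rho_N$, and $\rho_N$ takes all small positive values. By Propositions 16 and 17 it is therefore asymptotic to $\phi^0_d(\rho_N)$. This is the assertion for $W^0$, for which $c=(2\pi)^{\beta d}$.

Lemma 14 extends it to all product priors with this value of $c$. Multiplying the kernel by a constant $v$ multiplies the asymptotic exponent by $v^{1/(2\alpha)}$, which gives the general case. ■

### 4.5 Miscellaneous Results

**Proof [Proof of Lemma 4]** Let $F$ be even and continuous on $[-1,1]$ and smooth in the interior. Suppose that, for some $\eta\in(0,1)$,
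$$|F^{(m)}(u)|\le C_m(1-|u|)^{\eta-m},\qquad m\ge1.\tag{13}$$
We first show that $F(s-t)$ is negligible. Since $1-|s-t|\ge s\wedge(1-s)$, its $m$th derivative in $s$ is bounded by $C_m(s\wedge(1-s))^{\eta-m}$, uniformly in $t$. For $m\ge2$, interpolate in $s$ by continuous piecewise polynomials of degree $m-1$. As knots take $\frac12(i/l)^{m/\eta}$, $0\le i\le l$, and their reflections about $\frac12$. The resulting kernel has rank $O(l)$. Its error is $O(l^{-m})$, by Hölder continuity on the two outer intervals and by the derivative bound on the others.

Write the Matérn kernel as $K_*(s-t)$. By Poisson summation, $\sum_{j\in\mathbb Z}K_*(u+j)$ has Fourier coefficients $2\pi(1+4\pi^2k^2)^{-\beta/2}$. The function $K_*$ is smooth away from zero, with exponentially decaying derivatives. Near zero, $|K_*^{(m)}(u)|\lesssim|u|^{\eta-m}$ for $m\ge1$ and $\eta<2\alpha\wedge1$. Hence $F(u)=-\sum_{j\ne0}K_*(u+j)$ satisfies (13).

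The kernel of fractional Brownian motion differs from $-\frac12|s-t|^{2\alpha}$ by a kernel of rank two. The classical expansion of the polylogarithm at $1$ states that
$$\sum_{k\ge1}\frac{\cos k\theta}{k^\beta}+\frac{\pi|\theta|^{2\alpha}}{2\Gamma(2\alpha+1)\sin(\pi\alpha)}$$
is real analytic for $|\theta|<2\pi$. So, for the stated constant $c_1$, the function
$$F(u)=-\tfrac12|u|^{2\alpha}-\sum_{k\ne0}c_1(2\pi|k|)^{-\beta}\cos(2\pi ku)$$
is analytic on $(-1,1)$. By periodicity of the series, it equals $\frac12(1-|u|)^{2\alpha}$ plus an analytic function near $\pm1$. Thus it satisfies (13).

For $m$ times integrated Brownian motion, both the kernel and the series $\sum_{k\ne0}(2\pi k)^{-2m-2}\cos(2\pi k(s-t))$ equal $(-1)^{m+1}|s-t|^{2m+1}/(2(2m+1)!)$ plus a polynomial on $[0,1]^2$. Their difference has finite rank. ■

**Proof [Proof of Corollary 8]** Theorem 5 gives $n\varepsilon_n^2\asymp(n\log n)^{1/\beta}(\log n)^{d-1}$. The upper bound on $\gamma_n$ is in Lemma 13. The matching lower bound follows from the second inequality of Theorem 1 and the monotonicity of $\gamma_n$.

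Let $\kappa_j$ be the positive eigenvalues of $K_n$, and $\theta_j$ the corresponding coordinates of $(f_0(x_i))_{i\le n}$. For $f_0\in\mathbb H$ this vector lies in the range of $K_n$, and $\sum_j\theta_j^2/\kappa_j\le\|f_0\|_{\mathbb H}^2$. By Gaussian conditioning, $n$ times the risk (1) equals
$$\sum_j\Big(\frac{\theta_j^2+\kappa_j^2}{(1+\kappa_j)^2}+\frac{\kappa_j}{1+\kappa_j}\Big)\le\|f_0\|_{\mathbb H}^2+2\sum_j\log(1+\kappa_j)\le\|f_0\|_{\mathbb H}^2+4\gamma_n.\qquad■$$
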